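# Tight Node-Local Learning Guarantees for Composite Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A composite tree is a decision tree whose node questions and leaf classifiers come from several families of different complexities. The multi-class guarantee of DeSalvo and Mohri (2016) measures each family on the entire distribution, although the tree uses it only in one region. We prove that it suffices to charge each node the empirical Rademacher complexity of its family on the training points that reach it, even though these points are selected using the same data. If $\Gamma$ is the sum of the charges and $\widehat R$ the training error, the generalization gap is $O(\Gamma\log(e+\widehat R/\Gamma))$ plus a model-selection term. The constant does not depend on the depth, the size of the tree, or the number of classes. The families are arbitrary, and the leaves may be real-valued. A matching lower bound shows that this rate, including the logarithm, is optimal. We deduce a leaf-by-leaf strengthening of the theorem of DeSalvo and Mohri and a dimension-free guarantee for kernel leaves in random composite trees.

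## Introduction

Composite trees (DeSalvo and Mohri 2016), and the deep cascades that preceded them (DeSalvo, Mohri, and Syed 2015), use a rich classifier only where one is needed. The main guarantee for these models applies to Boolean leaf classifiers, $c$ classes and $m$ training points. Its leading complexity term is
$$\sum_{k=1}^l\min\Big(8c\,\mathfrak R_m(\widetilde{\mathcal H}_k),\frac{m_k^+}{m}\Big),$$
where $m_k^+$ counts the points classified correctly at leaf $k$, and $\widetilde{\mathcal H}_k$ contains the products of all possible selectors and classifiers for that leaf. The complexity $\mathfrak R_m(\widetilde{\mathcal H}_k)$ ignores the region that the leaf actually receives. A family that is simple on that region, but complex elsewhere, is charged in full. If the regions were fixed beforehand, one could apply the standard Rademacher bound in each of them. They are, however, learned from the sample, through arbitrarily many levels of questions.

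Earlier analyses control this adaptivity through dimensions, description lengths or counting. Golea et al. (1997) combine the VC-dimension of the questions with an effective number of leaves. Kearns and Mansour (1998), Mansour and McAllester (2000), and Scott and Nowak (2006) obtain penalties that adapt to the number of points reaching a node, for trees with finite descriptions. The ideas of charging nodes locally and of analyzing a tree through a pruned version go back to this line of work. Leboeuf, LeBlanc, and Marchand (2020; 2022) count the partitions induced by trees on real or categorical features. Xu, Ghosh, and Tan (2026) prove oracle inequalities for axis-aligned trees, using complexities localized to small balls of functions in the sense of Bartlett, Bousquet, and Mendelson (2005). General chain rules (Maurer 2016a; Chu and Raginsky 2023) concern Lipschitz compositions and lose a factor at each layer. To our knowledge, no earlier bound measures arbitrary questions and leaf classifiers by their Rademacher complexities on their own training points.

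We prove such a bound (Theorem 1) and show that its rate is optimal (Theorem 2). The worst-case price of learning the regions is a factor $\Theta(\log(e+\widehat R/\Gamma))$, paid once for the whole tree. This factor is a constant when the training error is $O(\Gamma)$. Any Boolean node may instead be charged by counting its dichotomies, so the theorem also contains bounds of the counting type.

Our proof works with information on a double sample (Audibert and Bousquet 2007; Steinke and Zakynthinou 2020) and chains it across scales (Asadi, Abbe, and Verdú 2018; Hafez-Kolahi et al. 2020). It obtains a tail bound by conditioning on the bad event, as in Marton (1986). The new ingredient is an approximate encoding of a tree whose length and error do not deteriorate with depth (Lemma 4).

The next two sections fix notation and define the model. The Learning Guarantees section contains the upper bound, its comparison with the earlier theorem, the lower bound, and the application to random composite trees. The Algorithm section explains how to minimize the bound.

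## Preliminaries

Let $\mathcal Y$ be a set of $c\ge2$ labels and let $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, be an i.i.d. sample from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. A scoring function $h\colon\mathcal X\times\mathcal Y\to\mathbb R$ has margin and ramp loss
$$\rho_h(x,y)=h(x,y)-\max_{y'\ne y}h(x,y'),\qquad \ell_h=\min\{1,(1-\rho_h)_+\}.$$
Other margin parameters are obtained by rescaling $h$. We write $R(h)=\Pr[\rho_h\le0]$, and $\widehat R_S(h)$ for its empirical version. We call $h$ *Boolean* if each $h(x,\cdot)$ is the indicator of one label. In that case $\ell_h$ is the zero-one loss.

For a nonempty family $G$ of $[0,1]$-valued functions and a finite indexed set $A$ of examples, define
$$\mathfrak r(G,A)=\mathbb E_\epsilon\sup_{g\in G}\sum_{a\in A}\epsilon_a g(z_a),\qquad \mathfrak v(G,A)=\log\big|G_{|A}\big|.$$
Here the $\epsilon_a$ are independent uniform signs and $G_{|A}$ is the set of restrictions to $A$. Thus $\mathfrak r(G,A)$ is $|A|$ times the empirical Rademacher complexity of $G$ on $A$, and $\mathfrak R_m(G)=\mathbb E\,\mathfrak r(G,S)/m$. We use $\mathfrak v$ only for $\{0,1\}$-valued families.

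Logarithms are natural, $\operatorname{Ent}$ is Shannon entropy, and $\|\cdot\|$ is the unnormalized Euclidean norm. The letter $C$ denotes universal constants that may change from line to line. We make the customary measurability assumptions.

We use two published facts about $\phi(\epsilon)=\sup_{v\in\mathcal A}\langle\epsilon,v\rangle$, for a bounded set $\mathcal A\subset\mathbb R^n$.

**Minoration** (Talagrand 1993; see Bednorz and Latała 2014). There is a universal $C_*\ge1$ such that, if $\mathcal A$ consists of $N$ vectors of $[-1,1]^n$ at mutual distance at least $a$, then $\mathbb E\phi\ge C_*^{-1}\min(a\sqrt{\log N},a^2)$.

**Concentration** (Boucheron, Lugosi, and Massart 2013, Theorem 6.7 and its proof). We have $\log\mathbb Ee^{\phi}\le\mathbb E\phi+2\sup_{v\in\mathcal A}\|v\|^2$.

## Composite Trees

Fix families $Q_1,\dots,Q_p$ of questions $\mathcal X\to\{0,1\}$ and families $H_1,\dots,H_p$ of scoring functions. A *composite tree* $f$ is a finite full binary tree with a family $G_u$ and a function $g_u\in G_u$ at each node $u$:

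- At an internal node, $G_u$ is one of the $Q_j$, and the answer $g_u(x)$ selects the child to which $x$ is sent.
- At a leaf $k$, the tree predicts with some $h_k\in H_j$. We set $G_k=\{\ell_h:h\in H_j\}$ and $g_k=\ell_{h_k}$.

Let $S_u$ be the set of training examples reaching $u$. For a leaf $k$, let $m_k^+=\sum_{z\in S_k}(1-g_k(z))$. For a Boolean leaf, this is the number of correctly classified points.

A *pruning* $T$ of $f$ replaces some subtrees, possibly none, by *void leaves*, whose family contains only the constant loss $1$. Let $|T|$ be its number of nodes. The loss $\ell_T(z)$ is $g_k(z)$, where $k$ is the leaf of $T$ reached by $z$. Its true and empirical means are $L(T)$ and $\widehat L_S(T)$. By construction,
$$R(f)\le L(T),\qquad \widehat L_S(T)=\widehat L_S(f)+\sum_{k\text{ removed}}\frac{m_k^+}{m}.$$

## Learning Guarantees

### Generalization bounds for composite trees

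In its simplest form, our result says that with high probability every tree $f$ with $l$ Boolean leaves satisfies
$$R(f)\le\widehat R_S(f)+C\,\Gamma\log\Big(e+\frac{\widehat R_S(f)}{\Gamma}\Big)+\widetilde O\bigg(\sqrt{\frac{l\log 2p}{m}}\bigg),\qquad \Gamma=\frac1m\sum_u\mathfrak r(G_u,S_u).\tag{1}$$
The middle term is read as $0$ when $\Gamma=0$. Each question is charged once, however many leaves lie below it. The behavior of $G_u$ outside $S_u$ plays no role. The number of classes enters only through the complexity of the leaf losses on their own points.

**Theorem 1.** *There is a universal constant $C$ such that, for any $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every composite tree $f$, every pruning $T$ of $f$, and every set $U$ of nodes of $T$ whose families $G_u$ are $\{0,1\}$-valued,*
$$R(f)\le L(T)\le\widehat L_S(T)+C\bigg[\Gamma\log\Big(e+\frac{\widehat L_S(T)}{\Gamma}\Big)+\sqrt{\widehat L_S(T)\,K}+K\bigg],\tag{2}$$
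*where*
$$\Gamma=\frac1m\sum_{u\in T\setminus U}\mathfrak r(G_u,S_u),\qquad K=\frac1m\bigg[\sum_{u\in U}\mathfrak v(G_u,S_u)+|T|\log 2p+\log\frac{\log 3m}{\delta}\bigg].$$

Taking $T=f$ and $U=\emptyset$ gives (1). The proof begins with two standard properties of a single family.

**Lemma 1.** *The quantity $\mathfrak r(G,A)$ is nondecreasing in $A$. If $A$ is a random subset of a finite index set and $\Pr[a\in A]\ge1/4$ for all $a$ in a fixed set $B$, then*
$$\mathfrak r(G,B)\le4\,\mathbb E\,\mathfrak r(G,A),\qquad \mathfrak v(G,B)\le4\,\mathbb E\,\mathfrak v(G,A).$$

*Proof.* The function $\phi(t)=\mathbb E_\epsilon\sup_g\sum_a\epsilon_at_ag(z_a)$ is convex, positively homogeneous, and even in each coordinate. It is therefore nondecreasing in each $|t_a|$, and $\phi(1_B)\le4\phi(\mathbb E1_A)\le4\mathbb E\phi(1_A)$.

The last inequality is Shearer's (Chung et al. 1986). If $Y$ is uniform on $G_{|B}$, then for each value of $A$,
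$$\mathfrak v(G,A)\ge\operatorname{Ent}(Y_{A\cap B})\ge\sum_{a\in A\cap B}\operatorname{Ent}(Y_a\mid Y_{<a}).$$
The right side has mean at least $\operatorname{Ent}(Y)/4$. □

**Lemma 2.** *Let $\theta_0=2C_*$ and $\theta\ge\theta_0$, and write $b=\mathfrak r(G,B)$. There is a set $\mathcal N\subseteq G_{|B}$ with $\log|\mathcal N|\le\theta_0^2b/\theta$ such that every element of $G_{|B}$ is within squared distance $\theta b$ of $\mathcal N$.*

*Proof.* If $b=0$, then $G_{|B}$ is a singleton. Otherwise, any $N$ elements at mutual squared distance greater than $\theta b$ satisfy $C_*b\ge\min(\sqrt{\theta b\log N},\theta b)$. Since $\theta>C_*$, this forces $\log N\le C_*^2b/\theta$. Take a maximal such set. □

The next three lemmas concern a fixed double sample $(z_a)_{a\in I}$, with $I=\{1,\dots,m\}\times\{\pm1\}$. A sign vector $\sigma\in\{\pm1\}^m$ selects the training indices $S_\sigma=\{(i,\sigma_i):i\le m\}$. For $v\in\mathbb R^I$, put
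$$\operatorname{gap}_\sigma(v)=\sum_{a\notin S_\sigma}v_a-\sum_{a\in S_\sigma}v_a=\sum_{i=1}^m\sigma_i\big(v_{(i,-1)}-v_{(i,1)}\big).$$
In these lemmas, $\kappa\ge1$ and $\sigma$ is uniform on a subset of $\{\pm1\}^m$ of size at least $e^{-\kappa}2^m$.

**Lemma 3.** *Let $M$ be a function of $\sigma$ and let $J=\kappa+\operatorname{Ent}(M)$. If the vector $v\in\mathbb R^I$ and the nonempty bounded set $\mathcal V\subset\mathbb R^I$ are determined by $M$, then*
$$|\mathbb E\operatorname{gap}_\sigma(v)|\le2\sqrt{J\,\mathbb E\|v\|^2},\tag{3}$$
$$\mathbb E\sup_{v'\in\mathcal V}\operatorname{gap}_\sigma(v')\le J+\mathbb E\Big[\mathbb E_\epsilon\sup_{v'\in\mathcal V}\operatorname{gap}_\epsilon(v')+4\sup_{v'\in\mathcal V}\|v'\|^2\Big].\tag{4}$$

*Proof.* We have $m\log2-\operatorname{Ent}(\sigma\mid M)\le J$. Subadditivity of entropy and Pinsker's inequality give $\sum_i\mathbb E\big[\mathbb E[\sigma_i\mid M]^2\big]\le2J$. The coefficient vector of the linear form $\sigma\mapsto\operatorname{gap}_\sigma(v)$ has squared norm at most $2\|v\|^2$. Conditioning on $M$ and applying Cauchy–Schwarz proves (3).

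For any law $\mu$ on the cube and any function $\phi$, we have $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\mathrm{uniform})+\log\mathbb E_\epsilon e^{\phi}$. Apply this to the law of $\sigma$ given $M$, whose divergence has mean at most $J$. The concentration inequality then gives (4). □

A *template* specifies the shape of a pruned tree, the families $G_u$, and the set $U$. Fix a template, and let the functions $g_u\in G_u$ depend arbitrarily on $\sigma$. Let $A_u\subseteq I$ be the indices reaching $u$, and let $\ell\in[0,1]^I$ be the loss vector of the tree. Fix $W>0$ and define $V$ so that
$$W\ge\mathbb E\sum_{u\notin U}\mathfrak r(G_u,A_u\cap S_\sigma),\qquad V=\kappa+\mathbb E\sum_{u\in U}\mathfrak v(G_u,A_u\cap S_\sigma).$$
These quantities involve only training points. The main lemma shows that they nevertheless control $\ell$ on the whole double sample.

**Lemma 4.** *For every $\theta\ge\theta_0$, there are a function $M$ of $\sigma$ and a vector $\hat\ell\in[0,1]^I$ determined by $M$ such that*

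1. $\kappa+\operatorname{Ent}(M)\le4\theta_0^2W/\theta+4V$;
2. $\mathbb E\|\ell-\hat\ell\|^2\le100(\theta W+V)$;
3. $\mathbb E\operatorname{gap}_\sigma(\ell-\hat\ell)\le130(\theta W+V)$.

*Proof.* We describe the tree from the root down to a decoder who knows the law of $\sigma$. The decoder follows an index only while it is reasonably likely to be a training point at the node where the decoder has placed it.

*Construction.* Order the nodes so that parents precede children. Each node $u$ sends a message $\hat g_u$. Let $\mathcal F_u$ be the $\sigma$-field generated by the earlier messages. Node $u$ receives an $\mathcal F_u$-measurable set $I_u$, with $I_{\rm root}=I$. Define
$$B_u=\big\{a\in I_u:\Pr[a\in A_u\cap S_\sigma\mid\mathcal F_u]\ge\tfrac14\big\},\qquad D_u=I_u\setminus B_u.$$
If $u\in U$, the message is the restriction of $g_u$ to $B_u$. Otherwise it is a nearest point to that restriction in the net of Lemma 2 for $(G_u,B_u)$. Nets and tie-breaking rules are fixed in advance for all possible sets $B_u$.

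At an internal node, $\hat g_u$ is $\{0,1\}$-valued, and the child for answer $j$ receives $\{a\in B_u:\hat g_u(a)=j\}$. The set $D=\bigcup_uD_u$ of dropped indices and the sets $B_k$ at the leaves partition $I$. Put $\hat\ell=0$ on $D$ and $\hat\ell=\hat g_k$ on $B_k$. Let $M$ be the list of all messages.

*Entropy.* Lemma 1, applied conditionally on $\mathcal F_u$, yields
$$\mathbb E\sum_{u\notin U}\mathfrak r(G_u,B_u)\le4W,\qquad \mathbb E\sum_{u\in U}\mathfrak v(G_u,B_u)\le4(V-\kappa).\tag{5}$$
Given $\mathcal F_u$, the logarithm of the number of possible messages is at most $\theta_0^2\mathfrak r(G_u,B_u)/\theta$ for $u\notin U$, and at most $\mathfrak v(G_u,B_u)$ for $u\in U$. The chain rule for entropy proves claim 1. In particular, $J=\kappa+\operatorname{Ent}(M)\le4\theta W+4V$.

*Misrouted indices.* Let $\Delta=\sum_u\sum_{a\in B_u}(g_u(z_a)-\hat g_u(a))^2$. By (5), $\mathbb E\Delta\le4\theta W$. Let $X$ be the set of indices $a$ such that $a\in B_u$ and $\hat g_u(a)\ne g_u(z_a)$ for some internal node $u$. Then $|X|$ is at most the contribution of the internal nodes to $\Delta$. Induction from the root gives
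$$I_u\setminus X\subseteq A_u\quad\text{for all }u.\tag{6}$$

*Dropped indices.* Write $d=\mathbb E|D|$. Since $D_u$ is $\mathcal F_u$-measurable, its definition gives $\mathbb E|D_u\cap A_u\cap S_\sigma|\le\frac14\mathbb E|D_u|$. The sets $D_u$ are disjoint, so (6) implies
$$\mathbb E|D\cap S_\sigma|\le d/4+\mathbb E|X|.$$
On the other hand, $|D\cap S_\sigma|=\frac12(|D|-\operatorname{gap}_\sigma(1_D))$, and $D$ is determined by $M$. By (3),
$$\mathbb E|D\cap S_\sigma|\ge d/2-\sqrt{Jd}\ge3d/8-2J.$$
Together these give
$$d\le8\,\mathbb E|X|+16J\le96\,\theta W+64V.$$
By (6), $\ell=g_k$ on $B_k\setminus X$. Hence $\|\ell-\hat\ell\|^2\le|D|+\Delta$, which proves claim 2.

*The residual.* Let $v=\sum_k(g_k-\hat g_k)1_{B_k}$ and $b=\sum_k\mathfrak r(G_k,B_k)$, with both sums over the leaves outside $U$. The vector $\ell-\hat\ell-v$ has entries in $[-1,1]$ and vanishes outside $D\cup X$. Its expected gap is thus at most $100\theta W+64V$.

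The vector $v$ belongs to the set $\mathcal V$ of all sums $\sum_k(g'_k-\hat g_k)1_{B_k}$ in which $g'_k\in G_k$ and the $k$th summand has squared norm at most $\theta\,\mathfrak r(G_k,B_k)$. This set is determined by $M$. Since the $B_k$ are disjoint, its elements have squared norm at most $\theta b$. Splitting each $B_k$ according to the second coordinate of its indices, and using the monotonicity of $\mathfrak r$, gives $\mathbb E_\epsilon\sup_{\mathcal V}\operatorname{gap}_\epsilon\le2b$. By (4) and (5),
$$\mathbb E\operatorname{gap}_\sigma(v)\le J+6\theta\,\mathbb Eb\le28\,\theta W+4V.$$
This proves claim 3. □

**Lemma 5.** *Let $N=\mathbb E\sum_{a\in I}\ell_a$. There is a universal $C_1$ such that, for all $\lambda\in(0,1]$,*
$$\mathbb E\operatorname{gap}_\sigma(\ell)\le\lambda N+C_1\big(W\log(e/\lambda)+V/\lambda\big).$$

*Proof.* Let $t_j=2^j(\theta_0W+V)$, and let $n\ge0$ be the least integer with $t_n\ge N$. For $0\le j\le n$, take $(M_j,\hat\ell_j)$ from Lemma 4 with $\theta=t_j/W$. Let $M_{n+1}$ be constant and $\hat\ell_{n+1}=0$.

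Since $V\le t_j$ and $\mathbb E\|\ell\|^2\le N$, we have $\mathbb E\|\ell-\hat\ell_j\|^2\le200t_j$ for all $j\le n+1$. Thus, for $j\le n$,
$$\mathbb E\|\hat\ell_j-\hat\ell_{j+1}\|^2\le1200\,t_j,\qquad \kappa+\operatorname{Ent}(M_j,M_{j+1})\le8\theta_0^2W^2/t_j+8V.$$
By (3), $\mathbb E\operatorname{gap}_\sigma(\hat\ell_j-\hat\ell_{j+1})\le C(W+\sqrt{Vt_j})$. Sum over $j$ and apply claim 3 of Lemma 4 to $\ell-\hat\ell_0$. As $t_n\le\max(t_0,2N)$ and $t_0\ge W$, we obtain
$$\mathbb E\operatorname{gap}_\sigma(\ell)\le C\big[W\log(e+N/W)+\sqrt{NV}+V\big].$$
For $\beta\in(0,1]$, we have $\log(e+x)\le\log(e/\beta)+\beta x$ and $\sqrt{NV}\le\beta N+V/\beta$. Assuming $C\ge1$, take $\beta=\lambda/(2C)$. □

By continuity, Lemma 5 also holds when $W=0$.

*Proof of Theorem 1.* Fix a template, $\lambda\in(0,1/2]$ and $\kappa\ge1$. For a tree $T$ with this template, define
$$\operatorname{pen}_S(T)=\frac{C_1}m\bigg[\log\frac e\lambda\sum_{u\notin U}\mathfrak r(G_u,S_u)+\frac1\lambda\Big(\kappa+\sum_{u\in U}\mathfrak v(G_u,S_u)\Big)\bigg].$$
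Let $S'$ be an independent sample of size $m$. We claim that
$$\Pr\Big[\exists T:\ (1-\lambda)\widehat L_{S'}(T)>(1+\lambda)\widehat L_S(T)+\operatorname{pen}_S(T)\Big]\le e^{-\kappa}.\tag{7}$$
Generate $(S,S')$ by drawing a double sample and splitting it with a uniform sign vector. Fix the double sample, and suppose that the event holds for more than $e^{-\kappa}2^m$ sign vectors. Let $\sigma$ be uniform on those vectors, and choose a witness $T$ for each. Then
$$\operatorname{gap}_\sigma(\ell)>\lambda\sum_a\ell_a+m\operatorname{pen}_{S_\sigma}(T)$$
always holds. Taking expectations contradicts Lemma 5, which proves (7).

For a fixed $T$, the variance of $\widehat L_{S'}(T)$ is at most $L(T)/m$. By Chebyshev's inequality, with probability at least $1/2$,
$$\widehat L_{S'}(T)\ge L(T)-\sqrt{2L(T)/m}\ge(1-\lambda)L(T)-\frac1{2\lambda m}.$$
It follows that, with probability at least $1-2e^{-\kappa}$ over $S$, every $T$ with the given template satisfies
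$$(1-\lambda)^2L(T)\le(1+\lambda)\widehat L_S(T)+\operatorname{pen}_S(T)+\frac1{2\lambda m}.$$
Indeed, given any $S$ that admits a violation, the event in (7) has conditional probability at least $1/2$.

A template is determined by listing, in preorder, each node's type, family and membership in $U$. There are therefore at most $(6p)^n$ templates with $n$ nodes. Let $j_m=\lceil\log_22m\rceil$. Take a union bound over all templates and all $\lambda\in\{2^{-1},\dots,2^{-j_m}\}$, with $\kappa=n\log(12p)+\log(2j_m/\delta)$. The total failure probability is at most $\delta$. Since $(1+\lambda)/(1-\lambda)^2\le1+10\lambda$, we get, simultaneously for all $T$, $U$ and these $\lambda$,
$$L(T)\le(1+10\lambda)\widehat L_S(T)+C\,\Gamma\log\frac e\lambda+\frac{CK}{\lambda}.\tag{8}$$

Write $\widehat L=\widehat L_S(T)$. If $\widehat L=0$, take $\lambda=1/2$. Otherwise let
$$\lambda_*=\min\Big(\tfrac12,\ \Gamma/\widehat L+\sqrt{K/\widehat L}\Big).$$
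Since $K\ge(\log2)/m$, we have $\lambda_*\ge1/(2m)$, so some grid value $\lambda$ lies in $[\lambda_*/2,\lambda_*]$. It satisfies
$$\lambda\widehat L\le\Gamma+\sqrt{\widehat LK},\qquad 1/\lambda\le4+2\min\Big(\widehat L/\Gamma,\sqrt{\widehat L/K}\Big).$$
Substituting in (8) gives (2). □

We now compare this result with Theorem 1 of DeSalvo and Mohri (2016) in their own setting. There, the leaves are Boolean, and $\mathcal X$ is partitioned by *selectors* $\mathsf s(\cdot,k)\in\mathcal S_k$, $k\le l$, which need not be products of questions. Let $r_k=\mathfrak R_m(\widetilde{\mathcal H}_k)$, where $\widetilde{\mathcal H}_k$ consists of the maps $x\mapsto s(x)h(x,y)$ with $s\in\mathcal S_k$, $y\in\mathcal Y$, and $h$ in the family used at leaf $k$. For a parameter $\rho\in(0,1]$, their bound is the minimum, over sets $\mathcal J$ of at most $1/\rho$ leaves, of
$$\widehat R_S(f)+\sum_{k\in\mathcal J}8c\,r_k+\sum_{k\notin\mathcal J}\frac{m_k^+}m+\widetilde O\bigg(\frac1\rho\sqrt{\frac{\log pl}m}\bigg)+\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{9}$$
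Define $\hat r_k=\frac1m[\mathfrak r(G_k,S_k)+\mathfrak r(\mathcal S_k,S)]$ and $\psi(x)=x\log(e+1/x)$.

**Corollary 1.** *In this setting, with probability at least $1-\delta$, for all $l$, all $f$ with $l$ leaves, and all sets $\mathcal J$ of leaves,*
$$R(f)\le\widehat R_S(f)+\sum_{k\in\mathcal J}\min\big(C\psi(\hat r_k),\,2c\,r_k\big)+\sum_{k\notin\mathcal J}\frac{m_k^+}m+C\sqrt{\frac{(|\mathcal J|+1)\log2pl+\log\frac{\log3m}\delta}{m}}.$$

*Proof.* Fix $l$ and put $\delta_l=\delta/(4l^2)$. Let $a_k$ be the probability of reaching leaf $k$ and being classified correctly. Then $R(f)-\widehat R_S(f)=\sum_k(m_k^+/m-a_k)$. For $k\notin\mathcal J$, use $a_k\ge0$. Split $\mathcal J$ into $\mathcal J_1$ and $\mathcal J_2$ according to whether the first or the second term attains the minimum.

Form a decision list that asks the selectors in $\mathcal J_1$ in turn, applies $h_k$ when selector $k$ accepts, and ends in a void leaf. Its true and empirical losses differ by $\sum_{k\in\mathcal J_1}(m_k^+/m-a_k)$. With $U=\emptyset$, it has $\Gamma\le\sum_{k\in\mathcal J_1}\hat r_k$. Apply Theorem 1 with $\max(p,l)$ families and confidence parameter $\delta_l$. Since $\psi$ is increasing and subadditive, this gives the required bound for $\mathcal J_1$. The term $K$ is absorbed because the corollary is trivial when $K>1$.

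For fixed $\mathcal J_2$ and fixed leaf families, the functions $(x,y)\mapsto\sum_{k\in\mathcal J_2}\mathsf s(x,k)h_k(x,y)$ are $\{0,1\}$-valued. Splitting the sample by label and using Lemma 1 bounds their Rademacher complexity by $c\sum_{\mathcal J_2}r_k$. The standard Rademacher bound (Mohri, Rostamizadeh, and Talwalkar 2012) gives, with probability at least $1-\delta'$,
$$\sum_{k\in\mathcal J_2}\Big(\frac{m_k^+}m-a_k\Big)\le2c\sum_{k\in\mathcal J_2}r_k+\sqrt{\frac{\log(1/\delta')}{2m}}.$$
There are at most $(pl)^n$ choices with $|\mathcal J_2|=n\ge1$. Take $\delta'=\delta_l(2pl)^{-n}$ and sum the failure probabilities over all choices and all $l$. □

Up to constants and logarithms in the remainder, Corollary 1 contains (9), with $\rho^{-1/2}$ in place of $\rho^{-1}$. The term $2c\,r_k$ comes from a textbook argument. The substantial gain is the local term, as the following example shows.

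Put half of the mass uniformly on a circle in the left half-plane, with label $0$. Put the other half on a segment in the right half-plane, labeled by the indicator of a subsegment. Consider the error-free tree that separates the two by a coordinate threshold, predicts a constant on the left, and uses the family of convex sets on the right. Convex sets shatter every finite subset of the circle, and the selectors (thresholds and their complements) include the left half-plane. So $r_k\ge1/4$ at the right leaf, and (9) stays near $1/2$ or above for all large $m$. Bounds based on the VC-dimension of the leaf family are also vacuous. On the segment, however, convex sets are intervals, so (2) gives $R(f)=O(m^{-1/2})$.

The gain can be polynomial in $l$ even when all $G_u$ have VC-dimension at most $d$. In that case $\mathfrak r(G_u,S_u)\le C\sqrt{d|S_u|}$. A complete tree that splits the sample evenly then has $\Gamma=O(\sqrt{ld/m})$, whereas $\sum_kc\,r_k$ is of order at least $cl\sqrt{d/m}$ when the families have their worst-case complexity. Putting every node in $U$ instead recovers the usual relative-deviation bound with complexity $ld\log m/m$.

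### A matching lower bound

One might expect the logarithm in (2) to be an artifact of chaining. It is in fact necessary, already for two classes, at every level of training error.

**Theorem 2.** *There are universal constants $c_0,C_0>0$ with the following property. Let $m\ge1$ and $C_0\sqrt{\varepsilon/m}\le\gamma\le\varepsilon\le1$, with $\varepsilon>0$. There are an integer $l\le C_0\log(e+\varepsilon/\gamma)$, a distribution with two labels, and $p\le l+1$ finite families of questions and of Boolean leaf classifiers such that, with probability at least $1/2$, some composite tree $f$ with $l$ leaves satisfies*
$$\widehat R_S(f)\le\varepsilon,\qquad \frac1m\sum_u\mathfrak r(G_u,S_u)\le\gamma,\qquad R(f)-\widehat R_S(f)\ge c_0\,\gamma\log\Big(e+\frac\varepsilon\gamma\Big).$$

*Proof.* The tree will fit noise at $l$ scales. The way it fits one scale determines which points it uses at the next. On the points finally selected, a family that departs from the chosen fit at one scale has little freedom left at later scales.

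*Parameters.* Set
$$w=\frac{\gamma m}{96},\qquad d=\Big\lceil\frac{w^2}{\varepsilon m}\Big\rceil,\qquad l=\Big\lfloor\log_{16}\frac wd\Big\rfloor.$$
For $C_0$ large enough, $d\ge1000$ and $48\varepsilon/\gamma\le w/d\le96\varepsilon/\gamma$. Thus $l\ge1$, $w\ge16^ld$, and $l$ is within constant factors of $\log(e+\varepsilon/\gamma)$. For $1\le n\le l$, put
$$d_n=8^nd,\qquad \pi_n=\frac{w^2}{4^ndm}.$$
Then $\pi=\sum_n\pi_n\le w^2/(3dm)\le\varepsilon/3$.

*Distribution.* A parameter is a sequence $b=(b_1,\dots,b_l)$ of blocks $b_n\in\{0,1\}^{d_n}$. With probability $1-\pi$, the example is a dummy point with label $0$, on which all functions below vanish. With probability $\pi_n$, it has *level* $n$ and input $x=(n,a,\omega)$. Here $a$ is uniform on $\{1,\dots,d_n\}$, and $\omega$ is a table of independent fair bits, one for every nonempty prefix $b_{\le r}$ of every parameter. The label is an independent fair bit.

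*Families.* Let $P_r(b,\omega)=\prod_{s=1}^r\omega(b_{\le s})$, with $P_r=1$ for $r\le0$. Define
$$q_{t,b}(x)=P_{n-t}(b,\omega)\quad(1\le t<l),\qquad q_{0,b}(x)=P_{n-1}(b,\omega)\,b_n(a).$$
For each $t$, the functions $q_{t,b}$ form one family. The tree $f_b$ asks $q_{l-1,b},\dots,q_{1,b}$ in this order. An answer $0$ leads to a leaf whose family contains only the prediction $0$. The last leaf predicts $q_{0,b}$. A point of level $n$ reaches the node carrying $q_{t,b}$ exactly when $P_{n-t-1}(b,\omega)=1$. The tree computes $q_{0,b}$, and $R(f_b)=\pi/2$ for every $b$.

*Choice of the tree.* Choose the blocks of $b^*$ in order. Let $Y_{n,a}$ be the sum of $2y_i-1$ over the sample points $(n,a,\omega_i)$ with $P_{n-1}(b^*,\omega_i)=1$. Set $b_n^*(a)=1$ if $Y_{n,a}>0$ and $b_n^*(a)=0$ if $Y_{n,a}<0$, breaking ties with fair coins. Given all inputs and the earlier blocks, $b_n^*$ is uniform. Hence $b^*$ is independent of the inputs.

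*The gap.* Let $N_1$ be the number of labels equal to $1$ and let $Z=\sum_{n,a}(Y_{n,a})_+$. Then $m\widehat R_S(f_{b^*})=N_1-Z$.

Given the levels of the sample points, the data at different levels are independent, and the law of $(Y_{n,a})_a$ does not depend on the value of $b^*_{<n}$. The array $(Y_{n,a})$ therefore has the same law as if $b^*$ were replaced by a fixed parameter. For a fixed parameter, $Y_{n,a}$ is a sum of $m$ independent symmetric variables in $\{0,\pm1\}$, with
$$\nu=\mathbb EY_{n,a}^2=\frac{m\pi_n2^{1-n}}{d_n}=\frac{2w^2}{d_n^2}\ge1,\qquad \mathbb EY_{n,a}^4\le3\nu^2+\nu\le4\nu^2.$$
Hölder's inequality gives $\mathbb E|Y_{n,a}|\ge\sqrt\nu/2$. Hence $\mathbb E(Y_{n,a})_+\ge w/(3d_n)$ and $\mathbb EZ\ge lw/3$.

With the parameter fixed, replacing one example changes $Z$ by at most the number of non-dummy points among the old and new examples. The Efron–Stein inequality gives $\operatorname{Var}Z\le2m\pi\le w^2/d$. Also $\operatorname{Var}N_1\le w^2/(6d)$. By Chebyshev's inequality, outside an event of probability at most $155/d<1/4$, both $Z\ge lw/4$ and $N_1\le m\pi/2+w/8$ hold. Then
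$$R(f_{b^*})-\widehat R_S(f_{b^*})\ge\frac{lw}{8m}=\frac{l\gamma}{768},$$
and in particular $\widehat R_S(f_{b^*})\le\pi/2\le\varepsilon$.

*The local complexities.* The loss of a binary prediction $q$ is $y+(1-2y)q$, so the losses and the predictions have the same $\mathfrak r$. All local complexities thus depend only on the inputs and on $b^*$. By independence, we may treat $b^*$ as fixed when computing their expectations.

Fix $0\le t<l$. For $1\le r\le l-t$, let
$$X_r(b)=\sum_{i:\ x_i\text{ has level }r+t}\epsilon_i\,P_{r-1}(b^*,\omega_i)\,q_{t,b}(x_i).$$
This depends on $b$ only through $b_{\le r}$. On levels at most $t$, the function $q_{t,b}$ does not depend on $b$. The expected local complexity of node $t$ is therefore $\mathbb E\max_b\sum_rX_r(b)$.

Put $\alpha_s=w2^{-t-s/2}$. Suppose that $b$ first differs from $b^*$ in block $r-s$, where $0\le s<r$. A nonzero summand in $X_r(b)$ requires $P_{r-1}(b^*,\omega_i)P_{r-1}(b,\omega_i)=1$, which prescribes $r-1+s$ distinct bits. The expected number of nonzero summands is thus at most
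$$m\pi_{r+t}2^{1-r-s}=2\alpha_s^2/d_r.$$
Let $\lambda=d_r/\alpha_s$, so that $\lambda\le16^{r+t}d/w\le1$. Since $\cosh\lambda-1\le\lambda^2$, we get $\mathbb Ee^{\lambda X_r(b)}\le e^{2d_r}$.

There are at most $2^{d_1+\dots+d_r}\le e^{d_r}$ prefixes $b_{\le r}$. So the maximum $X_{r,s}$ of $X_r(b)$ over these $b$ satisfies $\mathbb Ee^{\lambda(X_{r,s}-3\alpha_s)}\le1$, and consequently
$$\mathbb E(X_{r,s}-3\alpha_s)_+\le1/\lambda=\alpha_s/d_r.$$
The same count of nonzero summands gives $\mathbb E|X_r(b^*)|\le\alpha_0\sqrt{2/d_r}$.

For a given $b$, we have $X_r(b)=X_r(b^*)$ before the first differing block. From that block on, each value of $s$ occurs for at most one $r$. Therefore
$$\max_b\sum_rX_r(b)\le\sum_r|X_r(b^*)|+3\sum_{s\ge0}\alpha_s+\sum_{r,s}(X_{r,s}-3\alpha_s)_+.$$
Summing the geometric series bounds the expectation by $12w2^{-t}$. The remaining leaves have singleton families, so $\mathbb E\sum_u\mathfrak r(G_u,S_u)\le24w$. By Markov's inequality, the sum is at most $96w=\gamma m$ with probability at least $3/4$. A union bound completes the proof. □

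For example, take $\varepsilon=1$ and $\gamma=m^{-1/3}$. The tree has $O(\log m)$ nodes, so the terms of (2) involving $K$ are $\widetilde O(m^{-1/2})$, while the gap is $\Omega(\gamma\log m)$. The factor multiplying $\Gamma$ cannot be replaced by any $o(\log m)$.

### Generalization bounds for random composite trees

In a random composite tree, each question thresholds one feature from a random subset of a finite set $F$. We consider kernel leaves with feature maps $\Phi_j$:
$$H_j=\Big\{(x,y)\mapsto\langle w_y,\Phi_j(x)\rangle:\ \sum_y\|w_y\|^2\le\Lambda_j^2\Big\}.$$
Let $j(k)$ be the index of the family at leaf $k$.

**Proposition 3.** *With probability at least $1-\delta$, inequality (2) holds for every pruning $T$ of every such tree, with*
$$\Gamma=\frac{2\sqrt c}m\sum_{k}\Lambda_{j(k)}\sqrt{\sum_{(x,y)\in S_k}\|\Phi_{j(k)}(x)\|^2},\qquad K=\frac{|T|\log\big(4p(m+1)|F|\big)+\log\frac{\log3m}\delta}m,$$
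*where $k$ ranges over the non-void leaves of $T$.*

*Proof.* Use the family of all thresholds on $F$ and their complements, which covers every outcome of the randomization. Put the internal nodes in $U$. Each has $\mathfrak v\le\log(2(m+1)|F|)$.

For $\beta$-Lipschitz maps $\varphi_i\colon\mathbb R^c\to\mathbb R$, the inequality of Maurer (2016b) states that
$$\mathbb E\sup_h\sum_i\epsilon_i\varphi_i(h(x_i,\cdot))\le\sqrt2\,\beta\,\mathbb E\sup_h\sum_{i,y}\epsilon_{iy}h(x_i,y).$$
The ramp loss is $\sqrt2$-Lipschitz in the score vector. By the Cauchy–Schwarz and Jensen inequalities, $\mathfrak r(G_k,S_k)\le2\Lambda_{j(k)}\big(c\sum_{S_k}\|\Phi_{j(k)}(x)\|^2\big)^{1/2}$. Finally, the right side of (2) is nondecreasing in $\Gamma$ and $K$. □

Each leaf is charged through the trace of its own kernel matrix. The dimension of the kernel's feature space does not appear.

## Algorithm

For fixed $\lambda$, the right side of (8) is a constant plus a sum of node costs, and the cost at $u$ depends only on $S_u$ and the choices made at $u$. Suppose that a tree of questions has been grown and that, at every node, one classifier from each $H_j$ has been fitted to $S_u$. Given the local complexities, or upper bounds on them, one bottom-up pass minimizes the bound over all prunings and all assignments of these classifiers. At each node it keeps the cheapest of three options: a void leaf, the best of the $p$ fitted leaves, or the question together with the optimal subtrees of its children.

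Repeating this for the $O(\log m)$ values of $\lambda$ takes $O(pl\log m)$ operations once the costs are known. The selected tree retains its guarantee, since (8) is uniform over all these choices. We have not optimized the universal constants, and we report no experiments.

## Conclusion

The generalization gap of a composite tree is controlled by the complexities of its families on the training points where they are used. Learning these regions from the data costs a factor $\log(e+\widehat R/\Gamma)$ at any depth, and this factor is necessary in the worst case. The result strengthens the guarantee of DeSalvo and Mohri (2016), covers real-valued leaves, and gives vanishing bounds in cases where global complexities do not vanish.
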